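# Continuous approximate solution rules for systems of generalized quasivariational inclusions: the exact worst-case number, with applications to optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems of generalized quasivariational inclusions with a parameter in a compact metric space of covering dimension at most $n$. The constraint maps are continuous with nonempty compact convex values. The inclusions are closed, quasiconvex-like in the test variable and satisfied on the diagonal; their solution sets need not be convex. For each accuracy we ask for $k$ continuous functions of the parameter such that, at every parameter, at least one of them is an approximate solution in the sense of graphs. For $k\ge2$ we prove that $k$ functions suffice for all such systems if and only if $n\le (k-2)2^k+1$. The worst-case number is therefore $\log_2n-\log_2\log_2n+O(1)$. It is attained by systems of affine variational inequalities on Euclidean balls whose dimension grows with $n$. For parameters in an $n$-dimensional cube we determine the worst case to within one. We give applications to mathematical programs with equilibrium constraints and to bilevel problems.

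**Keywords** Variational inclusion · Parametric equilibrium problem · Approximate selection · Mathematical program with equilibrium constraints · Bilevel problem · Schwarz genus · Tate diagonal

## 1 Introduction

Robinson's generalized equation [22] asks, for each value of a parameter $x$, for a point $y$ with

$$0\in g(x,y)+Q(x,y).$$

Its solution is thus a rule that assigns $y$ to $x$. This point of view matters in hierarchical optimization. When a continuous rule $y=s(x)$ is available, a mathematical program with equilibrium constraints (MPEC) or a bilevel problem leads to an implicit program $\min_x h(x,s(x))$; see [14]. Continuous rules are also the object of recent work on learning parametric equilibria [2]. Their existence requires structural assumptions, and it fails in simple examples.

Lin [13] treated the feasibility of these programs through systems of inclusions. Let $I$ be an index set and $X$ a parameter space. For $i\in I$, let $Y_i$ be a nonempty convex subset of a topological vector space (t.v.s.) $W_i$, let $Z_i$ be a t.v.s., and put $Y=\prod_iY_i$. Given multivalued maps $T_i:X\multimap Y_i$ and $G_i:X\times Y\times Y_i\multimap Z_i$, the lower level of his problem is

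(SVIP$_x$) Find $y\in Y$ such that, for all $i\in I$, $\;y_i\in T_i(x)$ and $0\in G_i(x,y,v)$ for all $v\in T_i(x)$.

We write $H(x)$ for its solution set. Three special cases will be used.

(i) With one index, $T(x)=Y\subset\mathbb R^m$ and $G(x,y,v)=(-\infty,\langle F(x,y),v-y\rangle]$, we get the variational inequality $0\in F(x,y)+N_Y(y)$.

(ii) With $F=\nabla_yQ$ in (i), we get the stationary points of a lower-level objective $Q(x,\cdot)$.

(iii) With $G_i(x,y,v)=(-\infty,\phi_i(x,v,y_{-i})-\phi_i(x,y)]$, we get the Nash equilibria of a game with costs $\phi_i$.

In [13, Theorem 3.1] the maps $G_i$ are assumed concave or $\{0\}$-quasiconvex in $y$. This makes $H(x)$ convex, and in normed spaces Cellina's theorem [5] then provides one continuous function whose graph is arbitrarily close to the graph of $H$. The assumption excludes most nonmonotone variational inequalities and most games. Without it solutions still exist (compare [24]), but one function is no longer enough.

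We determine how many functions are needed. Let $\kappa(H)$ be the least $k$ with the following property: for every open $\mathcal U\subset X\times Y$ containing the graph of $H$, there are continuous $s_1,\dots,s_k:X\to Y$ such that

$$\text{for every }x\in X,\qquad (x,s_j(x))\in\mathcal U\ \text{ for at least one }j. \tag{1}$$

For $n\ge1$ put

$$\beta(n)=\min\{k\ge2:\ n\le(k-2)2^k+1\}.$$

| $n$ | 1 | 2–9 | 10–33 | 34–97 | 98–257 | $10^6$ |
|---|---|---|---|---|---|---|
| $\beta(n)$ | 2 | 3 | 4 | 5 | 6 | 17 |

Our main result is Theorem 4.2. Consider all compact metric spaces $X$ with $\dim X\le n$, and all systems that satisfy the hypotheses of [13, Theorem 3.1] on $T_i$ and $G_i$, with the convexity assumption in $y$ omitted. *The largest value of $\kappa(H)$ is exactly $\beta(n)$.* The upper bound does not depend on the accuracy, on the number of inclusions, or on the dimension of the unknown. By comparison, the global minimizers of a nonconvex lower-level problem can require $n+1$ functions.

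Accuracy in (1) is measured in $X\times Y$. For a variational inequality this means a small residual; it does not mean that $s_j(x)$ is close to $H(x)$ for the same $x$. The functions depend on the accuracy, and we make no claim about the cost of computing them. Nonconvex parameter sets occur naturally, since the upper-level constraint $x\in S(x)$ of [13] can describe any nonempty closed subset of a cube.

Earlier results on nonconvex solution maps concern connectedness [3, 27] and homological spanning [25]. They do not count continuous rules. Counting local sections by means of joins goes back to Schwarz [23]. Smale [26] and Vassiliev [28] used this method for roots of polynomials, and [10, 20] count branchings for zeros of functions of one variable.

The closest upper bounds known to us are linear in $n$. Dimension theory gives $n+1$ [21]. The theory of the stable cohomotopy Euler class ([6], [11, Corollary 3.4]), applied to a $k$-fold join, covers the range $n\le2k-3$. We use Dold's fixed point transfer [7] to repeat that stable argument once for each factor of the join, and each repetition doubles the connectivity.

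Our lower bound is a quantitative relative of the Sullivan conjecture on homotopy fixed points, proved by Miller, Carlsson and Lannes [17, 4, 12]. Their theorems are not used. We represent spaces by ring spectra of cochains, in the spirit of Mandell [16] and Yuan [30], and apply the graded form [1] of the Tate diagonal [19].

Section 3 proves the upper bound, Section 4 proves that it is exact, and Section 5 contains the applications.

## 2 Preliminaries

Parameter spaces and vector spaces are Hausdorff. A multivalued map is *closed* if its graph $\operatorname{Gr}$ is closed, and *compact* if its range lies in a compact subset of the target. It is *continuous* if it is both upper and lower semicontinuous. The covering dimension of $X$ is denoted by $\dim X$; see [8].

**Definition 2.1** ([13]) A multivalued map $G$ on a convex set is *$\{0\}$-quasiconvex-like* if, for all $v_1,v_2$ and $\lambda\in[0,1]$, the set $G(\lambda v_1+(1-\lambda)v_2)$ is contained in $G(v_1)$ or in $G(v_2)$.

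**Definition 2.2** A family of continuous maps $s_1,\dots,s_k$ satisfying (1) is a *$\mathcal U$-list of length $k$*. Its members are called *rules*.

Homotopy constructions are made in compactly generated spaces. A point of a join $M_1*\dots*M_k$ is written $\lambda_1a_1\oplus\dots\oplus\lambda_ka_k$, with weights $\lambda_j\ge0$ of sum one. The $k$-fold join of $M$ with itself is $M^{*k}$, and $M^{*0}=\emptyset$. A space is *$q$-truncated* if its homotopy groups vanish above degree $q$ at every base point. Homotopy limits of $q$-truncated spaces are $q$-truncated.

**Lemma 2.1** ([18]) *A join of $k$ nonempty spaces is $(k-2)$-connected.*

Let $D$ be the closed unit ball of $\mathbb R^m$, $m\ge1$, and $S=\partial D$. Let $L(M)$ be the space of maps $u:D\to S*M$ with $u(\omega)=\omega$ for $\omega\in S$. This is a functor of $M$, and there is a natural map

$$c:M\to L(M),\qquad c(a)(r\omega)=r\,\omega\oplus(1-r)\,a\quad(\omega\in S,\ 0\le r\le1).$$

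**Lemma 2.2** (Freudenthal) *If $M$ is $q$-connected, $q\ge0$, then every homotopy fibre of $c$ is $2q$-connected.*

*Proof* The functor $L$ preserves weak equivalences, so we may take $M$ to be a CW complex with a vertex $a_0$. Collapsing the disc $S*\{a_0\}$ is a homotopy equivalence $S*M\to\Sigma^mM$. It identifies $c$ with the unit $M\to\Omega^m\Sigma^mM$, which is $(2q+1)$-connected by the suspension theorem [29]. □

The rest of this section is needed only in Section 4. There we work in the $\infty$-categories of spaces and spectra [15], so that limits, colimits and commutative diagrams are homotopy coherent. The sphere spectrum is $\mathbb S$, and $\mathbb F$ is the Eilenberg–Mac Lane spectrum of the field with two elements.

A *graded spectrum* is a sequence $M=(M_w)_{w\ge0}$ of spectra, and $w$ is called the *weight*. The tensor product is $(M\otimes M')_w=\bigoplus_{a+b=w}M_a\otimes M'_b$. Let $\mathcal A$ be the $\infty$-category of commutative algebras in graded spectra. Its coproduct is $\otimes$, and its geometric realizations are computed on underlying graded spectra. Every $C\in\mathcal A$ is the realization of its resolution by the iterated free algebras $\operatorname{Sym}C,\ \operatorname{Sym}\operatorname{Sym}C,\dots$; see [15].

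Let $C_2$ be the group of order two. For a spectrum $M$ with $C_2$-action, $M^{hC_2}$ denotes the homotopy fixed points and $M^{tC_2}$ the Tate construction. For a graded spectrum with $C_2$-action put

$$(\mathbf tM)_w=(M_{2w})^{tC_2}.$$

**Theorem 2.1** ([19, Sects. I.3, III.1, III.3], [1, Appendix A])

(a) *The functor $(-)^{tC_2}$ is exact and vanishes on induced spectra. This functor and the transformation $(-)^{hC_2}\to(-)^{tC_2}$ are lax symmetric monoidal.*

(b) *On graded spectra there is a lax symmetric monoidal transformation $\Delta:M\to\mathbf t(M\otimes M)$, the graded Tate diagonal. Here $C_2$ exchanges the two factors.*

Suppose that $A\in\mathcal A$ carries a $C_2$-action. The algebra $A\otimes A$ with the exchange action is induced in $\mathcal A$ from the underlying algebra of $A$. Hence there is an equivariant counit $A\otimes A\to A$. We obtain a morphism of algebras

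$$\varphi_A:\ A\xrightarrow{\ \Delta\ }\mathbf t(A\otimes A)\longrightarrow\mathbf tA, \tag{2}$$

natural for equivariant morphisms. When no action is specified, the trivial action is understood.

## 3 Existence results for continuous solution rules of systems of generalized quasivariational inclusions

We begin with the upper bound.

**Theorem 3.1** *Let $k\ge2$ and let $X$ be a compact metric space with $\dim X\le(k-2)2^k+1$. Let $I$ be any index set. For each $i\in I$, suppose that*

(i) *$T_i$ is compact and continuous, with nonempty closed convex values;*

(ii) *$G_i$ is closed;*

(iii) *for each $(x,y)\in X\times Y$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex-like and $0\in G_i(x,y,y_i)$.*

*Then $H$ has nonempty values and $\kappa(H)\le k$.*

The first lemma treats finite-dimensional fixed point problems, and the second reduces (SVIP$_x$) to them.

**Lemma 3.1** *Let $X$ and $k$ be as in Theorem 3.1. Let $D$ be a nonempty finite-dimensional compact convex set and $f:X\times D\to D$ a continuous map. If $\mathcal V\subset X\times D$ is open and contains $\{(x,t):f(x,t)=t\}$, then there is a $\mathcal V$-list of length $k$.*

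*Proof* If $D$ is a point there is nothing to prove. Otherwise a homeomorphism allows us to assume that $D$ is the unit ball of $\mathbb R^m$. Choose $\varepsilon\in(0,1)$ such that $|f(x,t)-t|\le4\varepsilon$ implies $(x,t)\in\mathcal V$.

*Step 1: passage to a polyhedron.* Choose a finite open cover $\{U_v\}$ of $X$, of multiplicity at most $\dim X+1$, such that $|f(x,t)-f(x',t)|\le\varepsilon$ whenever $x,x'\in U_v$ and $t\in D$. Pick $x_v\in U_v$. A subordinate partition of unity gives a map $\nu:X\to K$ to the nerve, and $\dim K\le\dim X$. For $z\in K$ with barycentric coordinates $z_v$, put

$$g(z,t)=(1-\varepsilon)\sum_vz_vf(x_v,t).$$

Then $|g|\le1-\varepsilon$ and $|g(\nu(x),t)-f(x,t)|\le2\varepsilon$. Subdivide $K$ so that $|g(z,t)-g(z',t)|\le\varepsilon$ whenever $z,z'$ lie in one closed simplex. For each closed simplex $\sigma$ let

$$E(\sigma)=\{t\in D:\ |g(z,t)-t|\le\varepsilon\text{ for some }z\in\sigma\}.$$

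These sets are compact and increase with $\sigma$. They are nonempty by Brouwer's theorem. Moreover,

$$\nu(x)\in\sigma,\ t\in E(\sigma)\quad\Longrightarrow\quad(x,t)\in\mathcal V. \tag{3}$$

*Step 2: the transfer.* Extend $g$ by $g(z,t)=(2-|t|)\,g(z,t/|t|)$ for $1\le|t|\le2$. For $z\in\sigma$ and $|t|\le2$, write $\delta=t-g(z,t)$ and $\rho=\min\{1,|\delta|/\varepsilon\}$, and define

$$e(z)(t/2)=\rho\,\frac{\delta}{|\delta|}\ \oplus\ (1-\rho)\,t\ \in\ S*E(\sigma).$$

If $|t|\ge1$ then $\rho=1$, and if $\rho<1$ then $t\in E(\sigma)$. Thus the formula is well defined and continuous. For $|t|=2$ it gives $t/2\in S$. We have therefore defined maps $e:\sigma\to L(E(\sigma))$, compatible with inclusions of faces.

*Step 3: doubling the connectivity.* A *diagram* will mean a functor from the simplices of $K$, ordered by inclusion, to spaces. For $j=k,k-1,\dots,0$ we construct a diagram $M_j$ whose values are $(k-2)2^{k-j}$-connected, together with natural maps

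$$M_j(\sigma)\to E(\sigma)^{*k},\qquad\gamma^j:\sigma\times E(\sigma)^{*j}\to M_j(\sigma).$$

By Lemma 2.1 we may take $M_k=E^{*k}$, with $\gamma^k$ the projection.

Suppose that $M_j$ and $\gamma^j$ are given, with $j\ge1$. Write $E(\sigma)^{*j}=E(\sigma)*A(\sigma)$, where $A=E^{*(j-1)}$. Regard $e(z)$ as an element of $L(E(\sigma)*A(\sigma))$, and put $\gamma_z=\gamma^j(z,\cdot)$. Define $M_{j-1}(\sigma)$ to be the space of triples $(z,b,\alpha)$, where $z\in\sigma$, $b\in M_j(\sigma)$, and $\alpha$ is a path in $L(M_j(\sigma))$ from $L(\gamma_z)(e(z))$ to $c(b)$.

Since $\sigma$ is contractible, this space is equivalent to a homotopy fibre of $c:M_j(\sigma)\to L(M_j(\sigma))$. It is $(k-2)2^{k-j+1}$-connected by Lemma 2.2. Projection to $b$ gives a natural map to $M_j$, and hence to $E^{*k}$.

It remains to define $\gamma^{j-1}$. For $j=1$ its domain is empty. Otherwise let $z\in\sigma$, $a\in A(\sigma)$ and $u=e(z)$. In $(S*E(\sigma))*A(\sigma)$ put

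$$h_\theta(r\omega)=\begin{cases}\big(1-\theta(1-r)\big)\,u(r\omega)\ \oplus\ \theta(1-r)\,a,&0\le\theta\le1,\\[3pt] r\,u\big((r+(\theta-1)(1-r))\,\omega\big)\ \oplus\ (1-r)\,a,&1\le\theta\le2.\end{cases}$$

The two formulas agree at $\theta=1$, and both give $\omega$ at $r=1$. The second is continuous at $r=0$ because the weight of $u$ vanishes there. Hence $h$ is a path in $L(E(\sigma)*A(\sigma))$ from $e(z)$ to $c(a)$. It depends continuously on $(z,a)$ and is compatible with inclusions of faces. We set

$$\gamma^{j-1}(z,a)=\big(z,\ \gamma_z(a),\ L(\gamma_z)\circ h\big).$$

*Step 4: the rules.* The values of $M_0$ are $(k-2)2^k$-connected, and $\dim K\le(k-2)2^k+1$. By induction on $\dim\sigma$ we can therefore choose compatible maps $\sigma\to M_0(\sigma)$. Projecting them to $E^{*k}$ gives a continuous map

$$K\to D^{*k},\qquad z\mapsto\lambda_1(z)\tau_1(z)\oplus\dots\oplus\lambda_k(z)\tau_k(z),$$

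with $\tau_j(z)\in E(\sigma)$ whenever $z\in\sigma$ and $\lambda_j(z)>0$. The closed sets $K_j=\{\lambda_j\ge1/k\}$ cover $K$. By Tietze's theorem, $\tau_j|K_j$ has a continuous extension $\bar\tau_j:K\to D$. By (3), the maps $\bar\tau_j\circ\nu$ form a $\mathcal V$-list. □

**Lemma 3.2** *Let $X$ be compact Hausdorff and assume* (i)–(iii) *of Theorem 3.1. Suppose that $\dim X<\infty$ or that all $W_i$ are locally convex. Let $\mathcal U\supset\operatorname{Gr}H$ be open in $X\times Y$. Then there are a cube $D=[0,1]^m$, a polytope $\Pi\subset Y$ and continuous maps $f:X\times D\to D$ and $p:X\times D\to\Pi$ such that*

$$f(x,t)=t\quad\Longrightarrow\quad(x,p(x,t))\in\mathcal U.$$

*Proof* Put $R_i(x,y)=\{v\in Y_i:0\notin G_i(x,y,v)\}$. By (ii) and (iii), $R_i$ has open graph and convex values, and $y_i\notin R_i(x,y)$. By (i), the set

$$C=\{(x,y):y_i\in T_i(x)\text{ for all }i\}$$

is compact. At each point of $C\setminus\mathcal U$, some $R_i(x,y)$ meets $T_i(x)$. Using lower semicontinuity, we can cover $C\setminus\mathcal U$ by open sets $B_a\times O_a$, $1\le a\le m$, and find indices $i_a$ and open sets $N_a\subset Y_{i_a}$ such that

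$$N_a\subset R_{i_a}(x,y)\ \text{ on }B_a\times O_a,\qquad T_{i_a}(x)\cap N_a\ne\emptyset\ \text{ for }x\in\overline{B_a}.$$

The open set $\Omega=\mathcal U\cup\bigcup_a(B_a\times O_a)$ contains $C$. By compactness there are a finite set $I_0\subset I$ containing every $i_a$, and neighborhoods $V_i$ of zero for $i\in I_0$, such that

$$y\in Y,\quad y_i\in T_i(x)+V_i\ \ (i\in I_0)\quad\Longrightarrow\quad(x,y)\in\Omega. \tag{4}$$

Choose balanced neighborhoods $V_i'$ of zero whose $(m+1)$-fold sums lie in $V_i$.

Fix $a$ and let $i=i_a$. We claim that there is a continuous map $\sigma_a$ from $X$ to a polytope in $Y_i$ such that

$$\sigma_a(x)\in T_i(x)+V_i'\ \ (x\in X),\qquad\sigma_a(x)\in\operatorname{co}N_a\ \ (x\in B_a).$$

If $\dim X<\infty$, let $V''$ be a balanced open neighborhood of zero whose $(\dim X+1)$-fold sum lies in $V_i'$. Otherwise take a convex balanced open $V''\subset V_i'$. For each $x'\in X$ pick $v(x')\in T_i(x')$, with $v(x')\in N_a$ if $x'\in\overline{B_a}$. Choose a neighborhood of $x'$ on which $v(x')\in T_i(x)+V''$, disjoint from $\overline{B_a}$ if $x'\notin\overline{B_a}$. Combine the points $v(x')$ by a finite subordinate partition of unity, of multiplicity at most $\dim X+1$ in the first case. This proves the claim.

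In the same way we obtain, for $i\in I_0$, continuous maps $\sigma^i$ into polytopes in $Y_i$ with $\sigma^i(x)\in T_i(x)+V_i'$. For $t\in D$ and $i\in I_0$ define

$$\theta_i(t)=\max\Big\{0,\ 1-\sum_{i_a=i}t_a\Big\},\qquad p_i(x,t)=\frac{\theta_i(t)\sigma^i(x)+\sum_{i_a=i}t_a\sigma_a(x)}{\theta_i(t)+\sum_{i_a=i}t_a}.$$

For $i\notin I_0$ let $p_i$ be constant. Then $p$ takes values in a polytope, and $(x,p(x,t))\in\Omega$ by (4).

The closed set $C'=\{(x,t):(x,p(x,t))\notin\mathcal U\}$ is therefore covered by the open sets $\Omega_a=\{(x,t):(x,p(x,t))\in B_a\times O_a\}$. Choose continuous $f_a:X\times D\to[0,1]$, vanishing off $\Omega_a$, with $\max_af_a=1$ on $C'$. Put $f=(f_1,\dots,f_m)$.

Suppose that $f(x,t)=t$ and $(x,t)\in C'$, and let $y=p(x,t)$. Then $t_a=1$ for some $a$, so that $\theta_i(t)=0$ for $i=i_a$. Hence $y_i$ is a convex combination of points $\sigma_b(x)$ with $i_b=i$ and $t_b>0$. For each such $b$ we have $(x,y)\in B_b\times O_b$, and so $\sigma_b(x)\in\operatorname{co}N_b\subset R_i(x,y)$. This gives $y_i\in R_i(x,y)$, a contradiction. □

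*Proof of Theorem 3.1* Given $\mathcal U$, take $f$ and $p$ from Lemma 3.2. Apply Lemma 3.1 to $\mathcal V=\{(x,t):(x,p(x,t))\in\mathcal U\}$. If $t_1,\dots,t_k$ is the resulting list, then the maps $s_j(x)=p(x,t_j(x))$ form a $\mathcal U$-list. Finally, if $H(x_0)$ were empty, the open set $(X\setminus\{x_0\})\times Y$ would contain $\operatorname{Gr}H$ and admit no list. □

In locally convex spaces the constraint sets may also depend on the unknown.

**Theorem 3.2** *In Theorem 3.1, replace $T_i(x)$ by $T_i(x,y)$ in the definition of $H$, and replace* (i) *by*

(i′) *$W_i$ is locally convex, $Y_i$ is compact, and $T_i:X\times Y\multimap Y_i$ is continuous with nonempty closed convex values.*

*Then $\kappa(H)\le k$.*

*Proof* Let $\mathcal U\supset\operatorname{Gr}H$ be open. Consider the system with parameter $(x,q)\in X\times Y$, constraint sets $T_i(x,q)$ and the same maps $G_i$. Its solution graph lies in the open set

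$$\mathcal U'=\{(x,q,y):\ q\ne y\ \text{ or }\ (x,y)\in\mathcal U\}.$$

Let $D,\Pi,f,p$ be given by Lemma 3.2 for $\mathcal U'$. Every fixed point of the map $(q,t)\mapsto(p(x,q,t),f(x,q,t))$ on $\Pi\times D$ satisfies $(x,q)\in\mathcal U$. Apply Lemma 3.1 with $\mathcal V=\{(x,q,t):(x,q)\in\mathcal U\}$ and keep the $q$-components of the rules. □

For a variational inequality on a compact convex set $Y\subset\mathbb R^m$, put

$$\operatorname{gap}(x,y)=\max_{v\in Y}\langle F(x,y),y-v\rangle.$$

If $X$ is compact and $F$ is continuous, the sets $\{\operatorname{gap}<\varepsilon\}$ form a neighborhood base of $\operatorname{Gr}H$. The special cases (i) and (iii) of Section 1 now give the following.

**Corollary 3.1** *Let $X$ be compact metric with $\dim X\le n$, where $n\ge1$. Let $Y\subset\mathbb R^m$ be nonempty, compact and convex, and let $F:X\times Y\to\mathbb R^m$ be continuous. For every $\varepsilon>0$ there are $\beta(n)$ continuous maps $s_j:X\to Y$ such that $\min_j\operatorname{gap}(x,s_j(x))<\varepsilon$ for all $x\in X$.*

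**Corollary 3.2** *Consider all finite games of a fixed format, with $n\ge1$ payoff entries in $[0,1]$. For every $\varepsilon>0$ there are $\beta(n)$ continuous maps from games to mixed strategy profiles such that, for every game, one of them gives an $\varepsilon$-Nash equilibrium.*

For example, twelve maps suffice for all $100\times100$ bimatrix games with payoffs in $[0,1]$, whatever the value of $\varepsilon$.

## 4 Systems of variational inequalities that attain the bound

Fix $k\ge2$ and put $n_k=(k-2)2^k+2$. Divide $J=[-1,1]$ into the closed cells

$$\{-1\},\quad[-1,0],\quad\{0\},\quad[0,1],\quad\{1\},$$

and let $\mathcal J$ be this set of cells, ordered by inclusion. Give $S^\infty$ its usual structure with two cells in each dimension. Let $\widetilde X$ be the $n_k$-skeleton of $(J\times S^\infty)^k$. Its points are tuples $(z_i,u_i)_{i\le k}$ with $z_i\in J$ and $u_i\in S^{n_k}$.

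The group $\Gamma=C_2^k$ acts freely on $\widetilde X$, the $i$-th generator changing the sign of $(z_i,u_i)$. The quotient $X=\widetilde X/\Gamma$ is a connected finite CW complex of dimension $n_k$.

Let $Y_i$ be the unit ball of $\mathbb R^{n_k+1}$. For $x=[(z_i,u_i)_i]\in X$ put

$$F_i(x,y_i)=y_i-2\big(\langle u_i,y_i\rangle+z_i\big)u_i .$$

This does not depend on the representative of $x$. Consider the system

$$y_i\in Y_i,\qquad\langle F_i(x,y_i),v-y_i\rangle\ge0\quad\text{for all }v\in Y_i,\qquad i=1,\dots,k. \tag{5}$$

Written as a system of inclusions as in Section 1, it satisfies (i)–(iii) of Theorem 3.1.

**Theorem 4.1** *The solution map of* (5) *satisfies $\kappa(H)>k$.*

We shall show that a list of length $k$ gives a point in a certain homotopy limit, and that this limit is empty. We first define the limit.

Let $\mathcal F$ be the category of finite simplicial complexes, including $\emptyset$. Finite sets are regarded as zero-dimensional complexes. Let $E_0=\{-1,0,1\}$, with $C_2$ acting by sign. For a functor $\Phi$ from $\mathcal F$ to spaces, define two new functors by the pullbacks

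$$\begin{aligned}\Lambda\Phi(K)&=\Phi(E_0*K)^{hC_2}\times_{\Phi(\{0,1\}*K)}\Phi(\{1\}*K),\\ \Theta\Phi(K)&=\Phi(\{0\}*K)\times_{\Phi(\{0,1\}*K)}\Phi(\{1\}*K).\end{aligned}$$

In the first line, the left-hand map forgets equivariance and then applies $E_0\to\{0,1\}$, $v\mapsto\max\{v,0\}$. All other maps are induced by inclusions. The operation $\Theta$ is Goodwillie's $T_1$ [9]. Both operations are functorial in $\Phi$. Since limits commute and the join is symmetric, $\Lambda\Theta\simeq\Theta\Lambda$.

For $K\in\mathcal F$, let $\mathbb S^K$ be the commutative ring spectrum of maps from $\Sigma^\infty K_+$ to $\mathbb S$. Let $\mathbb S[\xi]\in\mathcal A$ be the monoid algebra of the nonnegative integers, which has one copy of $\mathbb S$ in each weight. Put

$$A(K)=(\mathbb S^K\otimes\mathbb S[\xi])\times_{\mathbb S^K}\mathbb S,$$

where the first factor maps to $\mathbb S^K$ by projection to weight zero. Thus $A(K)_0=\mathbb S$ and $A(K)_w=\mathbb S^K$ for $w\ge1$.

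For $B\in\mathcal A$, the *degree* of a morphism $A(K)\to B$ is the image in $\pi_0B_1$ of $1\in\pi_0\mathbb S^K=\pi_0A(K)_1$. Maps of complexes preserve degree. Hence for each $b\in\pi_0B_1$ we have a covariant functor

$$P_{B,b}(K)=\{\text{morphisms of degree }b\}\subset\operatorname{Map}_{\mathcal A}(A(K),B).$$

Its value is a union of components of the mapping space.

**Lemma 4.1** *Let $r,d\ge1$ and $B=\mathbb F[\xi]/(\xi^{r+1})$, with $\xi$ of weight one. If $\dim K\le d$, then $\operatorname{Map}_{\mathcal A}(A(K),B)$ is $(r(d-1)+1)$-truncated.*

*Proof* Put $e=d-1$. Call a graded spectrum $M$ *bounded* if $\pi_iM_w=0$ whenever $i<-ew$. Bounded graded spectra include the unit and are closed under colimits, extensions and tensor products. They are therefore closed under $\operatorname{Sym}$. For bounded $M$, the space

$$\operatorname{Map}_{\mathcal A}(\operatorname{Sym}M,B)=\prod_{w=0}^r\operatorname{Map}(M_w,\mathbb F)$$

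is $er$-truncated. The free resolution then shows that $\operatorname{Map}_{\mathcal A}(C,B)$ is $er$-truncated for every bounded algebra $C$.

Now let $A=A(K)$ and fix $g:A\to B$. Form the pushout $C=B\otimes_{A\otimes A}A$, using $g$ on both factors of $A\otimes A$. By its universal property, the loop space of $\operatorname{Map}_{\mathcal A}(A,B)$ at $g$ is the fibre of

$$\operatorname{Map}_{\mathcal A}(C,B)\to\operatorname{Map}_{\mathcal A}(B,B)$$

over the identity.

The underlying graded spectrum of $C$ is the realization of the Hochschild complex $[q]\mapsto B\otimes A^{\otimes q}$. Its skeletal filtration has quotients $B\otimes(\Sigma\bar A)^{\otimes q}$, where $\bar A$ is the cofibre of the unit of $A$. We have $(\Sigma\bar A)_0=0$. For $w\ge1$, the spectrum $(\Sigma\bar A)_w=\Sigma\mathbb S^K$ has no homotopy below degree $1-d=-e$. So $\Sigma\bar A$ is bounded. Since $B$ is bounded, so is $C$. Every loop space of $\operatorname{Map}_{\mathcal A}(A,B)$ is therefore $er$-truncated. □

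The next lemma replaces a homotopy fixed point by a point of the actual fixed set, at the price of passing from $B$ to $\mathbf tB$.

**Lemma 4.2** *For $B\in\mathcal A$ and $b\in\pi_0B_1$ there is a natural transformation*

$$\Lambda P_{B,b}\to\Theta P_{\mathbf tB,\,\varphi_B(b)}.$$

*Proof* Let $j:A(E_0*K)\to A(\{0\}*K)$ be the restriction morphism, which is equivariant. The group $C_2$ freely permutes the simplices of $E_0*K$ outside $\{0\}*K$. In each weight, the fibre of $j$ is thus built from finitely many induced spectra. By Theorem 2.1(a), $\mathbf tj$ is an equivalence.

A point of $P_{B,b}(E_0*K)^{hC_2}$ is an equivariant morphism $g:A(E_0*K)\to B$ of degree $b$. Assign to it

$$g'=\mathbf tg\circ(\mathbf tj)^{-1}\circ\varphi_{A(\{0\}*K)}:\ A(\{0\}*K)\to\mathbf tB.$$

Naturality of (2), applied first to $j$ and then to $g$, gives homotopies

$$g'\circ j\ \simeq\ \mathbf tg\circ\varphi_{A(E_0*K)}\ \simeq\ \varphi_B\circ g,$$

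natural in $g$ and $K$. In particular $g'$ has degree $\varphi_B(b)$. Writing $P=P_{B,b}$ and $P'=P_{\mathbf tB,\varphi_B(b)}$, we obtain a natural commutative square

$$\begin{array}{ccc}P(E_0*K)^{hC_2}&\longrightarrow&P'(\{0\}*K)\\ \downarrow&&\downarrow\\ P(E_0*K)&\xrightarrow{\ \varphi_B\ }&P'(E_0*K).\end{array}$$

Compose both vertical arrows with the map induced by $E_0\to\{0,1\}$, which fixes $0$. Use $\varphi_B$ on the terms $\{0,1\}*K$ and $\{1\}*K$. This gives a map from the diagram defining $\Lambda P(K)$ to the diagram defining $\Theta P'(K)$. □

**Lemma 4.3** *If $b\ne0$, then $\Theta^kP_{B,b}(\emptyset)$ is empty.*

*Proof* Let $M(K)$ be the space of maps of spectra $\mathbb S^K\to B_1$ that send $1$ to $b$ on $\pi_0$. Passing to weight one gives a transformation $P_{B,b}\to M$.

The complex $\{0,1\}*K$ is the union of $\{0\}*K$ and $\{1\}*K$, whose intersection is $K$. The functor $K\mapsto\operatorname{Map}(\mathbb S^K,B_1)$ sends this pushout square to a pullback square, and all its maps preserve degree. Hence $M\to\Theta M$ is an equivalence. It follows that $\Theta^kP_{B,b}(\emptyset)$ maps to $M(\emptyset)$. This space is empty because $\mathbb S^\emptyset=0$ and $b\ne0$. □

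**Lemma 4.4** *Let $B=\mathbb F[\xi]/(\xi^{2^k+1})$. Then $\Lambda^kP_{B,\xi}(\emptyset)$ is empty.*

*Proof* Put $(B^0,b_0)=(B,\xi)$ and $(B^{j+1},b_{j+1})=(\mathbf tB^j,\varphi_{B^j}(b_j))$, always with the trivial action. Write $P_j=P_{B^j,b_j}$. Lemma 4.2 and the commutation of $\Lambda$ with $\Theta$ give maps

$$\Lambda^kP_0\to\Theta\Lambda^{k-1}P_1\to\dots\to\Theta^kP_k.$$

By Lemma 4.3 it suffices to show that $b_k\ne0$.

For $R\in\mathcal A$ and $b\in\pi_0R_1$, say that $(R,b)$ has *length $r$* if two conditions hold: the spectrum $\mathbb F$ is a retract of $R_0$, and multiplication by $b$ is an equivalence $R_w\to R_{w+1}$ for $0\le w<r$. We claim that if $(R,b)$ has length $2r$, then $(\mathbf tR,\varphi_R(b))$ has length $r$.

First, $\mathbb F^{tC_2}$ is a retract of $(\mathbf tR)_0$. It is an $\mathbb F$-module with nonzero $\pi_0$, so it has $\mathbb F$ as a retract.

Second, the equivariant square $b\otimes b$ defines a class in $\pi_0(R_2^{hC_2})$. By naturality and unitality of the Tate diagonal, its image in $\pi_0(R_2^{tC_2})$ is $\varphi_R(b)$. By Theorem 2.1(a), multiplication by $\varphi_R(b)$ is therefore the Tate construction of an equivariant map $R_{2w}\to R_{2w+2}$ whose underlying map is multiplication by $b^2$. This is an equivalence for $w<r$, which proves the claim.

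The pair $(B^0,b_0)$ has length $2^k$, so $(B^k,b_k)$ has length $1$. Multiplication by $b_k$ is then an equivalence with nonzero source, and hence $b_k\ne0$. □

*Proof of Theorem 4.1* We first solve (5), omitting the index $i$. A point $y$ is a solution if and only if $F+\mu y=0$ for some $\mu\ge0$ with $\mu(1-|y|)=0$. Write $y=\lambda u+y^\perp$ with $y^\perp\perp u$. Then $F=-(\lambda+2z)u+y^\perp$. Thus $y^\perp=0$, and

$$\lambda=-2z,\qquad\text{or}\qquad\lambda=1,\ z\ge-\tfrac12,\qquad\text{or}\qquad\lambda=-1,\ z\le\tfrac12. \tag{6}$$

These points $(z,\lambda)\in J\times[-1,1]$ avoid the closed set

$$\Xi=\Xi_+\cup(-\Xi_+),\qquad\Xi_+=\{z\ge0,\ \lambda=\tfrac12\}\cup\{z=1,\ \lambda\le\tfrac12\}.$$

Therefore

$$\mathcal U=\{(x,y):\ (z_i,\langle u_i,y_i\rangle)\notin\Xi\ \text{ for all }i\}$$

is an open neighborhood of $\operatorname{Gr}H$. Suppose that $s_1,\dots,s_k$ is a $\mathcal U$-list.

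Define a diagram $E$ on $\mathcal J$ as follows. Put $E(\{0\})=E_0$, and for the other four cells let $E(\sigma)$ be the set of vertices of $\sigma$. For $\tau\subset\sigma$, the map $E(\tau)\to E(\sigma)$ sends each element to the nearest element of $E(\sigma)$.

For $z\in\sigma$ and $(z,\lambda)\notin\Xi$, let $\ell_\sigma(z,\lambda)$ be the element of $E(\sigma)$ nearest to $\lambda$. By the choice of $\Xi$, this element is unique and locally constant, and the maps $\ell_\sigma$ are compatible with the maps of $E$. Also $\ell_{-\sigma}(-z,-\lambda)=-\ell_\sigma(z,\lambda)$.

For $\sigma=(\sigma_1,\dots,\sigma_k)\in\mathcal J^k$ put

$$K(\sigma)=E(\sigma_1)*\dots*E(\sigma_k),\qquad\widetilde X_\sigma=\{(z_i,u_i)_i\in\widetilde X:\ z_i\in\sigma_i\text{ for all }i\}.$$

Choose a partition of unity $\rho_1,\dots,\rho_k$ on $X$ with $\operatorname{supp}\rho_j\subset\{x:(x,s_j(x))\in\mathcal U\}$. Let $s_{jj}$ be the $j$-th component of $s_j$. The formula

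$$(z_i,u_i)_i\ \longmapsto\ \bigoplus_{j=1}^k\rho_j(x)\,\ell_{\sigma_j}\big(z_j,\langle u_j,s_{jj}(x)\rangle\big),\qquad x=[(z_i,u_i)_i],$$

defines continuous maps $\widetilde X_\sigma\to K(\sigma)$. Together they form a $\Gamma$-equivariant map of diagrams on $\mathcal J^k$.

Let $B$ be as in Lemma 4.4 and $P=P_{B,\xi}$. Evaluation at a point of a complex $K$, followed by $\mathbb S[\xi]\to B$, gives a natural map $K\to P(K)$. We thus have an equivariant map of diagrams

$$\widetilde X_\sigma\to P(K(\sigma)). \tag{7}$$

Since $\dim K(\sigma)=k-1$, Lemma 4.1 shows that the target is truncated at level $2^k(k-2)+1=n_k-1$. The source is the $n_k$-skeleton of the contractible complex $\prod_i(\sigma_i\times S^\infty)$, so it is $(n_k-1)$-connected. Hence (7) factors through the objectwise $(n_k-1)$-truncation of its source, which is the terminal diagram. Consequently

$$\Big(\lim_{\sigma\in\mathcal J^k}P(K(\sigma))\Big)^{h\Gamma}\ne\emptyset. \tag{8}$$

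Finally, the limit of a diagram $\Psi$ on $\mathcal J$ is

$$\Psi(\{0\})\times_{\Psi([0,1])\times\Psi([-1,0])}\big(\Psi(\{1\})\times\Psi(\{-1\})\big).$$

If $\Psi$ is equivariant, then $C_2$ exchanges the paired factors. The homotopy fixed points of the limit are therefore $\Psi(\{0\})^{hC_2}\times_{\Psi([0,1])}\Psi(\{1\})$. Applying this in each of the $k$ variables identifies the space in (8) with $\Lambda^kP(\emptyset)$. This contradicts Lemma 4.4. □

**Remark 4.1** One rule already fails for $X=Y=[-1,1]$ and $F(z,\lambda)=-\lambda-2z$, whose solutions are given by (6). A continuous function $s$ whose graph avoids $\Xi$ has $s(1)>\frac12$, and hence $s(0)>\frac12$. The same argument starting from $z=-1$ gives $s(0)<-\frac12$.

**Theorem 4.2** *Let $n\ge1$. Over all compact metric spaces $X$ with $\dim X\le n$, and all systems satisfying* (i)–(iii) *of Theorem 3.1, the maximum of $\kappa(H)$ is $\beta(n)$. It is attained by a finite system of affine variational inequalities on Euclidean balls.*

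*Proof* Theorem 3.1 gives the upper bound. If $\beta(n)=2$, use Remark 4.1. Otherwise $k=\beta(n)-1$ satisfies $k\ge2$ and $n\ge n_k$, so Theorem 4.1 applies. □

**Corollary 4.1** *If $X$ is required to be $[0,1]^n$ in Theorem 4.2, then the maximum is $\beta(n)$ or $\beta(n)-1$.*

*Proof* For $\beta(n)\le3$ use Remark 4.1, with data depending on one coordinate. Otherwise put $k=\beta(n)-2$. Then $n\ge n_{k+1}\ge2n_k+1$, so the parameter space of (5) embeds in $[0,1]^n$ by the Menger–Nöbeling theorem [8]. Extend the coefficients of the affine maps $F_i(x,\cdot)$ continuously to the cube. Lists for the extended system restrict to lists for (5), so the extended system has $\kappa(H)>k$. □

We do not determine which of the two values occurs for a given cube. The worst case for a fixed dimension of the unknown is also left open.

## 5 Applications to optimization theory

Consider first the mathematical program with systems of variational inclusion constraints

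$$\min\ h(x,y)\quad\text{subject to}\quad x\in X,\ \ y\in H(x). \tag{9}$$

Here the upper-level constraints involve only $x$ and are incorporated in $X$. We approximate (9) by implicit programs whose domains cover $X$, so that no decision of the leader is lost.

**Theorem 5.1** *Let $n\ge1$ and let $X$ be a nonempty compact metric space without isolated points, with $\dim X\le n$. Assume* (i)–(iii) *of Theorem 3.1. Suppose that the topology of $Y$ is given by a metric, and use the sum metric on $X\times Y$. For every $\varepsilon>0$ there are closed sets $X_1,\dots,X_{\beta(n)}$ covering $X$ and continuous maps $s_j:X\to Y$ such that*

$$\bigcup_j\{(x,s_j(x)):x\in X_j\}$$

*is within Hausdorff distance $\varepsilon$ of $\operatorname{Gr}H$. In particular, for every real function $h$ with Lipschitz constant $L$,*

$$\Big|\min_{\operatorname{Gr}H}h-\min_j\min_{x\in X_j}h(x,s_j(x))\Big|\le L\varepsilon.$$

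*The first assertion fails in general with fewer than $\beta(n)$ sets and maps.*

*Proof* By (ii) and the lower semicontinuity of the $T_i$, the set $\operatorname{Gr}H$ is closed in the compact set $C$ from the proof of Lemma 3.2. Let $\mathcal U$ be its open $\varepsilon$-neighborhood, and take a $\mathcal U$-list of length $\beta(n)\ge2$.

Choose a finite $\varepsilon/2$-net $(x_l,y_l)$ in $\operatorname{Gr}H$. Since $X$ has no isolated points, we may move the $x_l$ by less than $\varepsilon/2$ so that they are distinct. Choose disjoint neighborhoods $O_l$ of these points and indices $j(l)$ such that $(x,s_{j(l)}(x))\in\mathcal U$ on $O_l$. Inside $O_l$, alter one rule $s_{j'(l)}$ with $j'(l)\ne j(l)$ by a convex combination, so that $s_{j'(l)}(x_l)=y_l$. The rules still form a $\mathcal U$-list.

Shrink the open cover by the sets $\{x:(x,s_j(x))\in\mathcal U\}$ to a closed cover $\{X_j\}$, and add $x_l$ to $X_{j'(l)}$. The union of the graphs lies in $\mathcal U$ and contains every $(x_l,y_l)$. This proves both estimates. The last assertion follows from Theorem 4.1 and Remark 4.1, whose parameter spaces have no isolated points. □

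We turn to bilevel problems. Parts (a) and (c) of the next theorem follow from classical results and are included for comparison.

**Theorem 5.2** *Let $n\ge1$. Consider all compact metric spaces $X$ with $\dim X\le n$, all nonempty compact convex sets $Y$ in Euclidean spaces, and all continuous $Q:X\times Y\to\mathbb R$ with continuous gradient $\nabla_yQ$. The maximum of $\kappa(H)$ is*

(a) *$1$, if $Q(x,\cdot)$ is convex and $H(x)$ is its set of minimizers on $Y$;*

(b) *$\beta(n)$, if $H(x)=\{y:0\in\nabla_yQ(x,y)+N_Y(y)\}$ is the set of stationary points;*

(c) *$n+1$, if $H(x)$ is the set of global minimizers of $Q(x,\cdot)$ on $Y$.*

*Proof* (a) The map $H$ is upper semicontinuous with nonempty compact convex values, so Cellina's theorem [5] applies.

(b) The upper bound is Corollary 3.1. System (5) describes the stationary points on $\prod_iY_i$ of

$$Q(x,y)=\sum_{i=1}^k\Big(\tfrac12|y_i|^2-(\langle u_i,y_i\rangle+z_i)^2\Big),$$

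and the map $F$ of Remark 4.1 is also a gradient. The lower bound follows as in Theorem 4.2.

(c) Given $\mathcal U$, each $x\in X$ has a neighborhood on which a constant rule stays in $\mathcal U$. By Ostrand's theorem [21], this cover has a finite closed refinement consisting of $n+1$ families of pairwise disjoint sets. Each family carries a locally constant rule, which extends continuously to $X$. Hence $\kappa(H)\le n+1$.

For the converse, let $X=Y$ be the standard simplex in $\mathbb R^{n+1}$ and $Q(x,y)=-\langle x,y\rangle-|y|^2$. The minimizers are the vertices $e_i$ for which $x_i$ is largest. Put $\mathcal U=\bigcup_i\{x_i>0,\ y_i>\frac12\}$ and take any $\mathcal U$-list. The open sets

$$O_i=\{x:\ x_i>0\ \text{ and }\ s_j(x)_i>\tfrac12\text{ for some }j\}$$

cover $X$, and $O_i$ misses the face $x_i=0$. By the Knaster–Kuratowski–Mazurkiewicz theorem, applied to a closed shrinking, they have a common point. A point of $Y$ has at most one coordinate greater than $\frac12$, so the list has at least $n+1$ rules. □

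**Remark 5.1** The results can be read as branching counts in the sense of Smale [26], with arbitrary continuous operations allowed. For a variational inequality, a list of $k$ rules gives a procedure with $k-1$ tests of the form $\operatorname{gap}(x,s_j(x))<\varepsilon$. Conversely, suppose that a binary decision tree has $k-1$ branching nodes, evaluates a continuous map $X\to Y$ at each leaf, and always returns a point with gap less than $\varepsilon$. Its leaves then form a list of length $k$. In this model, the worst-case number of branching nodes for the problems of Corollary 3.1, over all $\varepsilon>0$, is exactly $\beta(n)-1$.
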